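# An Arithmetic Phase Transition of the Additive Channel with Peak Amplitude Constraint and Worst-Case Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When is a finite constellation optimal if only the amplitude of the noise is known? We study the max-min mutual information of the additive channel whose input lies in an interval of length $r$ and whose noise, independent of the input, has an unknown density on an interval of length one. Without a cost constraint, the capacity-achieving input has finite support if and only if $r$ is rational, and uniform noise is a worst noise if and only if $2r$ is an integer. In the same setting we compute the capacity exactly when $2r$ or $1/r$ is an integer, and up to $O(r^{-3})$ as $r\to\infty$. The second-order coefficient comes from Kepler's equation and has a corner at every rational $r$. If the noise density is also known to lie between two positive constants, the optimal input is purely atomic, with atoms in $\mathbb Z+r\mathbb Z$, for every $r$ and every continuous, concave, nondecreasing cost. Pure atomicity for irrational $r$ without these density bounds remains open.

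## I. Introduction

Under a peak amplitude (PA) constraint, capacity is often achieved by a finite constellation. Smith [1] proved this for Gaussian noise, and his argument extends to large classes of analytic noise densities [2], [3]. In the Gaussian case the growth of the constellation is now known [4]. Oettli [5] treated piecewise constant noise. For uniform noise, Stapmanns, Eilers, Dias, Kühn and Pfister [6] found the optimal constellation under concave costs, and showed that an active strictly convex cost makes the support fill the interval. Zhang [7] has since solved that channel under a power constraint alone.

All of these results assume that the noise density is known. When it is not, the classical model is a game in which the transmitter maximizes the mutual information and the noise minimizes it [8], [9]. Under power constraints the saddle point is Gaussian; see [10]. For binary inputs, games against unspecified noise were studied in [11], [12], and the worst power-constrained noise lives on a lattice [13]. Under PA constraints on both players, uniform noise is the obvious candidate. It gives Hartley's rule $\log(1+r)$ when the ratio $r$ of the two amplitudes is an integer [14]. We know of no description of the saddle point for general $r$.

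Does quantization remain optimal when the noise adapts to the constellation? We find that the answer depends on the arithmetic of $r$. For arbitrary bounded noise and no cost constraint, a finite constellation is optimal exactly when $r$ is rational, and we determine the capacity to second order for large $r$. For noise whose density lies between two positive constants, we show that the discreteness found in [6] for concave costs persists at every $r$, provided countably many mass points are allowed.

## II. Problem statement

We consider the channel

$$Y=X+N,\qquad X\in[0,r],\quad N\in(0,1),\tag{1}$$

with $X$ and $N$ independent. After rescaling, $r>0$ is the inverse noise width of [6]. We write $\mu$ for the law of $X$, $f$ for the density of $N$, and $g=\mu*f$ for the density of $Y$. Logarithms are natural, and $\{x\}$ is the fractional part of $x$.

**Assumption 1 (Cost function).** The cost $c$ is continuous, concave and nondecreasing on $[0,r]$, with $c(0)=0$, and the budget is $\bar c>0$. An input is *admissible* if $\int c\,d\mu\le\bar c$. The choice $c\equiv0$ means that there is no cost constraint.

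**Definition 2 (Noise classes).** The class $\mathcal N$ is one of the following.

1. The *unrestricted class* contains all densities on $(0,1)$ with finite differential entropy $h(f)$.
2. A *band* [15] contains all densities on $(0,1)$ with $\kappa_0\le f\le\kappa_1$, where $0<\kappa_0\le1\le\kappa_1<\infty$.

The band $\kappa_0=\kappa_1=1$ is the channel of [6].

**Definition 3.** With $I(\mu,f)=h(\mu*f)-h(f)$, the capacity is

$$C=\max_{\mu\text{ admissible}}\ \inf_{f\in\mathcal N}\ I(\mu,f).\tag{2}$$

For finite alphabets, this is the capacity of the compound channel [16].

**Remark 4.** Allowing every noise law on $(0,1)$ does not change the unrestricted problem. If $N\in[\epsilon,1-\epsilon]$, adding a small independent uniform variable gives a noise in $\mathcal N$ and cannot increase the information. In general, condition on the indicator of this event, whose entropy tends to zero with $\epsilon$.

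## III. Results

### A. Capacity-achieving input distribution

We first record existence, uniqueness and the optimality conditions. The two lemmas are proved in Appendix A.

**Lemma 5 (Saddle point).** There are an admissible $\mu$ and an $f\in\mathcal N$ such that

$$I(\mu',f)\le I(\mu,f)=C\le I(\mu,f')\tag{3}$$

for all admissible $\mu'$ and all $f'\in\mathcal N$. The input $\mu$ is the only maximizer of $I(\cdot,f)$, and hence the only capacity-achieving input. If $r_n\uparrow r$, the corresponding optimal inputs converge weakly to $\mu$.

We call any such $f$ a *worst noise*, and define

$$u(x)\coloneqq\int f(z)\log g(x+z)\,dz,\qquad \Psi(z)\coloneqq\log f(z)-\int\log g(x+z)\,d\mu(x).\tag{4}$$

**Lemma 6 (Optimality conditions).** At a saddle point:

1. The integral $u(x)$ converges absolutely for every $x\in[0,r]$. For some $\lambda\ge0$, the function $u+\lambda c$ attains its minimum at $\mu$-almost every $x$.
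2. We have $f>0$ a.e. on $(0,1)$ and $g>0$ a.e. on $(0,1+r)$.
3. Outside a null set, $f(z)>f(z')$ implies $\Psi(z)\le\Psi(z')$. For the unrestricted class, $\Psi=C$ a.e.

Let $S$ be the support of $\mu$, and let $\Gamma\coloneqq\mathbb Z+r\mathbb Z$.

**Theorem 7 (Main Theorem).** Under Assumption 1, the capacity-achieving input has the following properties.

- **I.** If $r=p/q$ is rational, then $S\subseteq\{0,1/q,\dots,p/q\}$, both for the unrestricted class and for every band. Some worst noise is constant on each interval $(k/q,(k+1)/q)$.
- **II.** If $r$ is irrational and $\mathcal N$ is a band, then $\mu$ is purely atomic and $\mu(\Gamma)=1$.
- **III.** If $r$ is irrational, $\mathcal N$ is unrestricted and there is no cost constraint, then $S$ is infinite.

Cases I and III, together with the convergence in Lemma 5, give the following.

**Corollary 8.** For the unrestricted class without cost constraint, a finite constellation achieves capacity if and only if $r$ is rational. If rationals $r_n$ increase to an irrational limit, the size of the optimal constellation tends to infinity.

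*Proof of Case I.* Divide the line into cells of length $1/q$. Let $f^\sharp$ be the cellwise average of $f$. Let $\mu^\sharp$ arise by rounding $X$ at random to the two endpoints of its cell, preserving its mean. Then $f^\sharp\in\mathcal N$, and $\mu^\sharp$ is admissible because $c$ is concave. For every admissible $\mu'$,

$$I(\mu',f^\sharp)\le I(\mu'^\sharp,f^\sharp)\le I(\mu'^\sharp,f)\le C.\tag{5}$$

The first inequality holds because $\mu'^\sharp*f^\sharp$ is the cellwise average of $\mu'*f^\sharp$, and averaging increases entropy. This plays the role of the piecewise linearity lemma of [6]. The second is data processing: for a lattice input, replacing $Y$ by a uniform point of its cell turns $f$ into $f^\sharp$. The third is (3).

Thus $f^\sharp$ is a worst noise. For $\mu'=\mu$ the left side of (5) is at least $C$, so $\mu^\sharp$ maximizes $I(\cdot,f)$. Lemma 5 gives $\mu^\sharp=\mu$. ∎

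For irrational $r$ there is no common lattice. We study instead the increments of $f$ and $g$ over a small step $w$, in two settings.

- **(A)** $\mathcal N$ is a band, $r=p/q$ in lowest terms with $q\ge2$, $f$ is the staircase of Case I, and $w=1/q$.
- **(B)** The hypotheses of Case III hold, $S$ is assumed finite, and $w$ is smaller than $1/2$ and than all gaps of $S$.

In both settings $0,r\in S$ by Lemma 6.

**Notation 9.** Put $f_w(z)=f(z-w)$ and $\Delta f=f-f_w$, and likewise for $g$. Let

$$\mathcal Z=(w,1),\qquad \partial=(0,w)\cup(1,1+w),\qquad \mathcal Y=(w,1+r).$$

On $\mathcal Z$ define $s=\log(f/f_w)$, and on $\mathcal Y$ define $t=\log(g/g_w)$. The logarithmic means

$$L=\int_0^1f^\theta f_w^{1-\theta}\,d\theta,\qquad M=\int_0^1g^\theta g_w^{1-\theta}\,d\theta$$

satisfy $\Delta f=Ls$ on $\mathcal Z$ and $\Delta g=Mt$ on $\mathcal Y$. Hölder's inequality gives $\mu*L\le M$. This use of the logarithmic mean as a discrete chain rule is borrowed from [17].

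For $x\in S$ we always write $y=x+z$. The functions $f,f_w,s,L$ are evaluated at $z$, and $g,g_w,t,M$ at $y$. We abbreviate $\langle\,\cdot\,\rangle=\sum_x\mu(x)\int_{\mathcal Z}\cdot\,dz$.

In setting (B), the identity $\Psi=C$ and the bound $g(x+z)\ge\mu(x)f(z)$ give a constant $B$ such that

$$\mu(x)\le g(x+z)/f(z)\le B\qquad\text{for }x\in S\text{ and a.e. }z\in(0,1).\tag{6}$$

In particular, $\log f(z)$ differs from $\log g(z)$ and from $\log g(r+z)$ by a bounded amount. Since $u$ converges absolutely, $(f+f_w)|s|$ is integrable on $\mathcal Z$ and $(g+g_w)|t|$ is integrable on $\mathcal Y$. In setting (A) all these functions are step functions. Hence every integral below converges.

Whenever $x\pm w\in[0,r]$, respectively,

$$u(x+w)-u(x)=\int f_w\,t\,dz,\qquad u(x)-u(x-w)=\int f\,t\,dz.\tag{7}$$

Testing optimality conditions against a weight is familiar from elliptic regularity, and is used for the Gaussian channel in [4]. Here the conditions of the two players combine into one quadratic form.

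**Lemma 10 (Energy inequality).** In setting (A) or (B), let $P\ge0$ be bounded and 1-periodic. Assume that $P$ is constant on $[x,x+w)$ for each $x\in S$, and that $P(0)=P(r)=0$. Define

$$Q_P=P(y)t^2+P(z)s^2-\big(P(y)+P(z)-P(x)\big)st.$$

Then

$$\langle LQ_P\rangle+\int_{\mathcal Y}P\,(M-\mu*L)\,t^2\le0.\tag{8}$$

*Proof.* We add three relations.

First, $\Psi(z)-\Psi(z-w)=s-\sum_x\mu(x)t$. Lemma 6 therefore gives $\langle P(z)Ls(s-t)\rangle\le0$.

Second, let $x\in S\setminus\{0,r\}$. Minimality of $u+\lambda c$ and concavity of $c$ give $u(x+w)+u(x-w)\ge2u(x)$. By (7), $\int\Delta f\,t\,dz\le0$. We multiply this by $\mu(x)P(x)$ and sum over $x$.

Third, $Mt=\mu*\Delta f$ gives

$$\int_{\mathcal Y}PMt^2-\sum_x\mu(x)\int P(y)\,\Delta f\,t\,dz=0.$$

For $z\in\partial$ we have $P(y)=P(x)$, so these contributions cancel in the sum. On $\mathcal Z$, substituting $\Delta f=Ls$ yields (8). ∎

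We apply this with a weight that measures distance along the orbit of the rotation by $r$:

$$\sigma(z)\coloneqq\min\{|j|:z\in jr+\mathbb Z+[0,w)\},\qquad\sigma_R\coloneqq\min(\sigma,R).$$

**Lemma 11 (Localization).** Let $R\ge2$ be an integer. Assume that each number $x-x'-jr$, with $x,x'\in S$ and $|j|\le R$, is either an integer or at distance at least $w$ from $\mathbb Z$. This always holds in (A), and holds in (B) for small $w$. Put

$$W=\sigma_R^{3/2},\qquad m=\mu\{\sigma\ge R\},\qquad \mathcal J=\langle L(s^2+t^2)\rangle.$$

If $m>0$, then each of

$$\int_{\mathcal Z}WLs^2,\qquad\int_{\mathcal Y}W(\mu*L)t^2,\qquad\int_{\mathcal Y}(W-1)^+Mt^2\tag{9}$$

is at most $22\mathcal J/m$.

*Proof.* By the separation assumption, $\sigma_R$ is constant on each $[x,x+w)$, and each of $\sigma_R(x),\sigma_R(y),\sigma_R(z)$ is at most the sum of the other two. The same then holds for $\sqrt W=\sigma_R^{3/4}$. Hence $|W(y)+W(z)-W(x)|\le2\sqrt{W(y)W(z)}$, and

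$$Q_W\ge\big(\sqrt{W(y)}\,|t|-\sqrt{W(z)}\,|s|\big)^2.\tag{10}$$

For $0\le b\le a$ we have

$$(a+b)^{3/2}-a^{3/2}\le\tfrac32\int_0^b(\sqrt a+\sqrt\theta)\,d\theta\le\tfrac32(ab)^{3/4}+b^{3/2}.$$

If $\sigma_R(x)=R$, then $W(x)$ is the largest of the three weights. In that case the last display gives $|W(y)+W(z)-W(x)|\le\frac32\sqrt{W(y)W(z)}$, so $Q_W\ge\frac14W(z)s^2$.

Now use Lemma 10 with $P=(W-1)^+$. Since $0\le W-P\le1$, we have $Q_P\ge Q_W-2(s^2+t^2)$, and therefore

$$\langle LQ_W\rangle+\int_{\mathcal Y}P(M-\mu*L)t^2\le2\mathcal J.$$

Both terms are nonnegative. The atoms with $\sigma\ge R$ bound the first integral in (9) by $8\mathcal J/m$. By (10), $W(y)t^2\le2Q_W+2W(z)s^2$, so the second is at most $20\mathcal J/m$. The third exceeds the second by at most $2\mathcal J$. ∎

*Proof of Case II.* Choose rationals $r_n\uparrow r$. Let $(\mu_n,f_n)$ be the lattice saddle points, and $\sigma_n$ the corresponding distance functions. It suffices to prove

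$$\lim_{R\to\infty}\limsup_{n\to\infty}\mu_n\{\sigma_n\ge R\}=0.\tag{11}$$

Indeed, atoms with $\sigma_n<R$ have the form $i+jr_n$ with $|j|<R$, and these accumulate only on a finite subset of $\Gamma$. Since $\mu_n\to\mu$, (11) gives $\mu(\Gamma)=1$.

Suppose that (11) fails. Along a subsequence there are then $m>0$ and $R_n'\to\infty$ with $\mu_n\{\sigma_n\ge R_n'\}\ge2m$. Let $R_n$ be the largest integer with $\mu_n\{\sigma_n\ge R_n\}\ge m$. Dropping the index $n$, we have

$$\mu\{R'\le\sigma\le R\}\ge m.\tag{12}$$

We identify step functions with sequences on $w\mathbb Z$, labelling each cell by its left endpoint, and use the $\ell^1$ and $\ell^2$ norms. The symbol $\lesssim$ hides constants independent of $n$. Each level set of $\sigma$ has at most $2(r+2)$ lattice points in $[0,1+r]$.

*Step A: weighted bounds on the increments.* The band gives $Ls^2\lesssim1$. With $\pi=\mu(y-\mathcal Z)$, it also gives $\mu*L\le\kappa_1\pi$ and $\kappa_0\pi\le g,g_w\le\kappa_1$. Hence $(\mu*L)t^2\lesssim1$.

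By Lemma 11, the cells with $\sigma\ge R_0$ contribute at most $\mathcal J/2$ to $\mathcal J$, if $R_0$ is a large enough constant. The number of other cells is bounded, so $\mathcal J\lesssim w$.

Put $\varrho=\sigma_R^{3/4}$. We have $(\Delta f)^2\le\kappa_1Ls^2$ on $\mathcal Z$ and $(\Delta g)^2\le\kappa_1Mt^2$ on $\mathcal Y$. Also $W\le2(W-1)$ outside the boundedly many cells with $\sigma\le1$. Lemma 11 now gives

$$\|\varrho\,\Delta f\|_2+\|\varrho\,\Delta g\|_2\lesssim1.\tag{13}$$

*Step B: deconvolution.* Write $\Delta f=f(0)\delta_0+\nu+\nu'$. Here $f(0)\ge\kappa_0$ is the value on the first cell, $\nu'$ is the part of $\Delta f$ on $\{\sigma\ge R\}$, and $\nu$ is the rest, which is supported in $(0,1]$. By (13),

$$\|\varrho\,(\mu*\nu')\|_2\le R^{3/4}\|\nu'\|_2\lesssim1.$$

By (13) and Cauchy–Schwarz, the part of $\nu$ on $\{\sigma\ge R_1\}$ has $\ell^1$ norm $\lesssim R_1^{-1/4}$. Fix $R_1$ so that this norm is at most $\kappa_0/4$. The remaining points of $\nu$ are bounded in number. They stay away from $0$ for large $n$, because the limit $r$ is irrational. Hence there is a constant $a$, independent of $n$, with $\|e^{-az}\nu\|_1\le\kappa_0/2$.

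Let a tilde denote multiplication by $e^{-az}$. From $\Delta g=\mu*\Delta f$ we obtain

$$f(0)\,\tilde\mu=\widetilde{\Delta g}-\widetilde{\mu*\nu'}-\tilde\mu*\tilde\nu.$$

The weight $\varrho$ is subadditive on the lattice, so Young's inequality gives

$$\|\varrho\,(\tilde\mu*\tilde\nu)\|_2\le\tfrac{\kappa_0}2\|\varrho\tilde\mu\|_2+\|\varrho\nu\|_2.$$

Absorbing the first term, we find $\|\varrho\mu\|_2\lesssim1$. Cauchy–Schwarz then yields $\mu\{R'\le\sigma\le R\}\lesssim R'^{-1/4}\to0$, contradicting (12). ∎

*Proof of Case III.* We give the outline here and the full proof in Appendix B. Suppose that $S$ is finite, and let $F(w)=\int_0^wf$.

Step A shows that the increments of $f$ are controlled by the boundary mass $F(w)$. Step B uses Lemma 11 to show that $S\subset\Gamma$. In Step C we displace each atom $i+jr$ by an amount proportional to $-j$, and displace the jumps of $f$ and $g$ in the same way. This is consistent because $r$ is irrational, and it moves the endpoint $r$ inward at almost no loss. It forces $F(w)=O(w^2)$ along a sequence, which is incompatible with Step A. ∎

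### B. Capacity

Let $J_j$ denote the Bessel function of the first kind.

**Theorem 12.** For the unrestricted class without cost constraint, the following hold.

- **I.** The uniform density is a worst noise if and only if $2r\in\mathbb N$. Then $C=\log(1+r)$ for integer $r$, and $C=\frac12\log\big[(r+\frac12)(r+\frac32)\big]$ otherwise.
- **II.** If $r=1/q$ with $q\in\mathbb N$, then
$$C=-\log\cos\frac{\pi}{q+2}.$$
The optimal input is equiprobable on $\{0,r\}$. One worst noise is the staircase with heights proportional to $\sin\frac{k\pi}{q+2}\sin\frac{(k+1)\pi}{q+2}$, $k=1,\dots,q$.
- **III.** As $r\to\infty$ through all real values,
$$C=\log(1+r)-\frac{K(r)}{r^2}+O(r^{-3}),\qquad K(r)=\sum_{j\ge1}\frac{J_j(j)}{j^2}\,\{jr\}\big(1-\{jr\}\big).\tag{14}$$
The function $K$ has a corner at every rational and is differentiable at every irrational.

The integer case is Hartley's rule, for which we claim no novelty.

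The proofs use one identity. Suppose that $f_*$ and $g_*=\mu_**f_*$ are bounded above and below on $(0,1)$ and $(0,1+r)$, and define $\Psi_*$ as in (4). Then every $f\in\mathcal N$ satisfies

$$I(\mu_*,f)=\int f\Psi_*+D(f\|f_*)-D(\mu_**f\,\|\,g_*).\tag{15}$$

By data processing, $f_*$ minimizes $I(\mu_*,\cdot)$ whenever $\Psi_*$ is constant.

*Proof of Case I.* By (15) and Lemma 6, uniform noise is a worst noise exactly when $\Psi$ is constant for Oettli's input [5], [6]. For integer $r$ the output is uniform, and $\Psi=\log(1+r)$.

Otherwise let $\rho=\{r\}$ and $n=\lfloor r\rfloor+1$. Oettli's input puts mass $1/2$ on each of $\mathbb Z$ and $\rho+\mathbb Z$. Its output density is $1/(n+1)$ where $\{y\}<\rho$, and $1/n$ elsewhere. Thus

$$\Psi(z)=\log n+\tfrac12\big(\mathbb 1_{z<\rho}+\mathbb 1_{z>1-\rho}\big)\log\frac{n+1}n,$$

which is a.e. constant exactly when $\rho=1/2$. ∎

*Proof of Case II.* Put $\theta=\pi/(q+2)$ and $a_k=\sin k\theta\,\sin(k+1)\theta$, so that $a_0=a_{q+1}=0$. With the equiprobable input, the output heights are proportional to

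$$b_k=\tfrac12(a_{k-1}+a_k)=\cos\theta\,\sin^2k\theta.$$

Since $\sqrt{b_kb_{k+1}}=a_k\cos\theta$, we get $\Psi=-\log\cos\theta$. Conversely, by the first inequality of (5), an input on $\{0,r\}$ is optimal against this staircase. By symmetry and concavity its two masses can be taken equal. ∎

*Proof of Case III.* Appendix C constructs a pair satisfying (3) up to $O(r^{-3})$, which proves (14). Since $0<J_j(j)=O(j^{-1/3})$, one-sided derivatives of $K$ can be taken termwise. They agree at irrationals. At $p/q$ in lowest terms they differ by $2\sum_{q\mid j}J_j(j)/j>0$. ∎

### C. Discussion

In [6], the type of the optimal input changes with the curvature of the cost. We have found a second kind of transition, which needs no cost and is governed by the ratio of the amplitudes. At rational ratios, both players settle on a common lattice. At irrational ratios, with unrestricted noise, no finite constellation is optimal. The two interleaved lattices that are optimal for uniform noise form a saddle point with it only when they coincide or are equally spaced.

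Case II of Theorem 7 shows that discreteness under concave costs does not depend on knowing the noise, as long as its density lies in a band. The earlier results cited above assume an analytic or piecewise constant density. Our proof assumes neither, and uses the optimality condition of the noise instead.

One gap should be stated plainly. For irrational $r$ and the unrestricted class, we prove that the support is infinite, but not that the input is purely atomic. Case II would give this if some worst noise were bounded and bounded away from zero. We have not proved such bounds.

Two further questions remain. We do not know whether $C$ itself has a corner at every rational, as the coefficient $K$ does. It would also be interesting to know what becomes of the convex-cost phase of [6] under worst-case noise.

## Appendix A: Saddle point and optimality conditions

### A. Proof of Lemma 5

The admissible inputs form a weakly compact convex set. The function $I$ is concave and weakly upper semicontinuous in $\mu$, because entropy is upper semicontinuous on a bounded interval. It is convex in $f$. As a mutual information, it is jointly weakly lower semicontinuous. Sion's theorem [18] gives $C=\inf_f\max_\mu I$.

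For small $\epsilon$, the uniform input on $[0,\epsilon]$ is admissible, so $\max_\mu I(\mu,f)\ge\log\epsilon-h(f)$. Along a minimizing sequence $\int f\log f$ is therefore bounded. A subsequence converges weakly in $L^1$ to a member of $\mathcal N$, which attains the infimum. This proves (3).

By strict concavity of entropy, all maximizers of $I(\cdot,f)$ have the same output. The Fourier transform of $f$ has isolated zeros, so the output determines the input.

Finally, let $r_n\uparrow r$, with saddle points $(\mu_n,f_n)$ and capacities $C_n\le C$. As above, we may pass to a subsequence with $f_n\to f_\infty\in\mathcal N$ and $\mu_n\to\mu_\infty$. The image $\mu^{(n)}$ of $\mu$ under $x\mapsto xr_n/r$ is admissible for $r_n$. Hence

$$\liminf C_n\ge\liminf I(\mu^{(n)},f_n)\ge I(\mu,f_\infty)\ge C.$$

For every $f'\in\mathcal N$, upper semicontinuity gives $I(\mu_\infty,f')\ge\limsup I(\mu_n,f')\ge C$. So $\mu_\infty=\mu$. ∎

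### B. Proof of Lemma 6

*1)* This is the standard Kuhn–Tucker condition for the fixed noise $f$; see [1], [6]. A multiplier exists because $\delta_0$ satisfies the cost constraint strictly. Differentiating along $(1-\epsilon)\mu+\epsilon\delta_x$ gives

$$-h(f)-u(x)=D\big(f(\cdot-x)\,\|\,g\big)\le C+\lambda(c(x)-\bar c).$$

Integration against $\mu$ shows that equality holds $\mu$-a.e.

*2)* These divergences are finite for all $x$. Hence $g>0$ a.e. on $(z_0,z_0+r)$ whenever $z_0$ is in the support of $f$. In particular, $\mu$ is not a point mass. It remains to show that $f>0$ a.e. in the unrestricted case.

Otherwise, by connectedness, some $z_0\in(0,1)$ lies in the support of $f$, and every neighbourhood of $z_0$ meets $\{f=0\}$ in positive measure. Say this happens to the right of $z_0$; the other side is symmetric. Let $k$ be the uniform density on $\{f=0\}\cap(z_0,z_0+\epsilon)$. For small $\epsilon$ we have $\mu[0,r-\epsilon)>0$, so $\pi\coloneqq\int_{\{g=0\}}\mu*k<1$.

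Use the noise $k$ with probability $\delta$ and the noise $f$ otherwise, and let $V$ record the choice. The mutual information becomes

$$(1-\delta)C+\delta I(\mu,k)+I(V;Y)-H(V).$$

Dominated convergence gives $I(V;Y)=(\pi+o(1))\,\delta\log(1/\delta)$, while $H(V)\sim\delta\log(1/\delta)$. The total is below $C$ for small $\delta$, contradicting (3).

*3)* For bounded $\varphi$ with $\int f\varphi=0$, the derivative of $I(\mu,f(1+\epsilon\varphi))$ at $\epsilon=0$ is $\int f\varphi\Psi$. In the unrestricted class it vanishes, so $\Psi$ is constant and equals $\int f\Psi=C$. In a band we may move mass from $\{f>\kappa_0\}$ to $\{f<\kappa_1\}$. Hence the essential supremum of $\Psi$ on the first set is at most its essential infimum on the second. ∎

## Appendix B: Proof of Theorem 7, Case III

### A. Prerequisites

We work in setting (B). The set of worst noises is convex and invariant under reflection, so we may assume $f(z)=f(1-z)$. Put

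$$F=\int_0^wf=\int_{1-w}^1f>0,\qquad\omega=\int_{\mathbb R}\big(\sqrt f-\sqrt{f_w}\big)^2.$$

Constants hidden in $\lesssim$ may depend on $r$ and $\mu$, but not on $w$ or $R$.

Let $\chi(v)=e^{-v}-1+v\ge0$, and let $\tau=s-t$ for $z\in\mathcal Z$. By (6), $\tau$ is bounded, so $\chi(\pm\tau)\gtrsim\tau^2$.

We use three families of relations.

- For $z\in\mathcal Z$, the identity $\Psi=C$ gives $\sum_x\mu(x)\tau=0$.
- For fixed $y\in\mathcal Y$, with $z=y-x$, the definition of $t$ gives $\sum_x\mu(x)(f_we^t-f)=0$ and $\sum_x\mu(x)(fe^{-t}-f_w)=0$.
- By Lemma 6, (7) and $\int\Delta f=0$, we have $\int(\Delta f-f_wt)\,dz\le0$ for $x\in S\setminus\{r\}$, and $\int(ft-\Delta f)\,dz\le0$ for $x\in S\setminus\{0\}$.

Choose bounded nonnegative weights $\alpha_\pm(z)$, $\beta_\pm(y)$ and $\theta_\pm(x)$. We set $\beta_\pm=0$ outside $\mathcal Y$ and require $\theta_+(r)=\theta_-(0)=0$. Multiply the five relations, in order, by $\alpha_+f-\alpha_-f_w$, $\beta_+$, $\beta_-$, $\mu(x)\theta_+$ and $\mu(x)\theta_-$. Integrating and adding gives

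$$\sum_x\mu(x)\int_0^{1+w}\mathcal E(x,z)\,dz\le0.\tag{16}$$

For $z\in\mathcal Z$, using $f=f_we^s$,

$$\begin{aligned}\mathcal E={}&\beta_+f\chi(\tau)+\beta_-f_w\chi(-\tau)+\theta_-f\chi(s)+\theta_+f_w\chi(-s)\\&+\tau\big[(\alpha_+-\beta_+-\theta_-)f-(\alpha_--\beta_--\theta_+)f_w\big].\end{aligned}\tag{17}$$

For $z\in\partial$, with terms whose coefficient is zero omitted,

$$\mathcal E=\begin{cases}f\,[\theta_+-\beta_++\beta_-e^{-t}+\theta_-(t-1)],&z\in(0,w),\\ f_w\,[\theta_--\beta_-+\beta_+e^{t}-\theta_+(t+1)],&z\in(1,1+w).\end{cases}\tag{18}$$

### B. Proof of Case III

**Step A: the boundary controls the increments.** Put $A=2+1/r$ and choose

$$\alpha_+=A-z/r,\quad\beta_+=A-y/r,\quad\alpha_-=\beta_-=1,\quad\theta_+=0,\quad\theta_-=x/r.$$

Then $\beta_+\ge1$ on $\mathcal Y$, and the bracket in (17) vanishes. By (18), $\mathcal E\ge-Af$ on $(0,w)$ and $\mathcal E\ge-f_w$ on $(1,1+w)$. Hence (16) gives

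$$\langle(f+f_w)\tau^2\rangle+\int_{\mathcal Z}f\chi(s)\lesssim F.$$

By the symmetry of $f$, the last integral equals $\int_{\mathcal Z}f_w\chi(-s)$. The two integrands add up to $Ls^2$. Since $L\le f+f_w$ and $(\sqrt f-\sqrt{f_w})^2\le Ls^2$ on $\mathcal Z$, we conclude that

$$\langle(f+f_w)\tau^2\rangle+\mathcal J+\omega\lesssim F.\tag{19}$$

**Step B: all atoms lie in $\Gamma$.** Suppose that $x_0$ is the smallest atom outside $\Gamma$. Fix $R\ge2$ and take $w$ small enough for Lemma 11. Then $m\ge\mu(x_0)$, and (19) gives

$$\int_{\mathcal Z\cap\{\sigma\ge R\}}Ls^2+\int_{\mathcal Y\cap\{\sigma\ge R\}}Mt^2\lesssim R^{-3/2}F.\tag{20}$$

For $y\in U\coloneqq(x_0,x_0+w)$,

$$\mu(x_0)f(y-x_0)=\Delta g(y)-\sum_{x<x_0}\mu(x)\Delta f(y-x).$$

Neither $x_0$ nor any $x_0-x$ in this sum belongs to $\Gamma$. Thus $\sigma\ge R$ at $y$ and at each $y-x$, and in particular $y-x\notin\partial$. Integrate over $U$, and use $\mu(x)L(y-x)\le M(y)$, Cauchy–Schwarz and (20). This gives

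$$F\lesssim\Big(\int_UM\Big)^{1/2}\big(R^{-3/2}F\big)^{1/2}.$$

Distinguishing $|t|\le1$ from $|t|>1$ shows that $M\le eg+Mt^2$. By (6) and (20), $\int_UM\lesssim F$. Hence $1\lesssim R^{-3/4}$, which is false for large $R$.

**Step C: displacement along the orbit.** Each $x\in S$ now satisfies $x\in j(x)r+\mathbb Z$ for a unique integer $j(x)$, with $j(0)=0$ and $j(r)=1$. Put $j_*=\max_S|j(x)|$. Then $|\sigma(y)-\sigma(z)|\le j_*$.

Let $q_k$ be the denominators of the continued fraction convergents of $r$. For large $k$, let $w$ be the distance from $q_kr$ to $\mathbb Z$, and let $n=\lfloor q_{k+1}/8\rfloor$. By the best approximation property, the sets $jr+\mathbb Z+[0,w)$ with $|j|\le3n$ are disjoint. Moreover $wq_{k+1}>1/2$, so $n\gtrsim1/w$.

We first show that $\tau$ is small far along the orbit. In (16) take $\theta_\pm=0$ and

$$\alpha_\pm=\beta_\pm=P\coloneqq\big((\min(\sigma,n/2)-j_*)^+\big)^2.$$

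The terms (18) vanish, because $\sigma(y)\le j_*$ for $z\in\partial$. On $\mathcal Z$,

$$\mathcal E=P(y)\big(f\chi(\tau)+f_w\chi(-\tau)\big)+\tau\,(P(z)-P(y))\,\Delta f.$$

We have $|P(z)-P(y)|\lesssim1+\sqrt{P(y)}$ and $(\Delta f)^2\le2(f+f_w)(\sqrt f-\sqrt{f_w})^2$. By Cauchy–Schwarz and (19), the quantity $H=\langle P(y)(f+f_w)\tau^2\rangle$ satisfies $H\lesssim\sqrt{HF}+F$. Hence $H\lesssim F$.

Call $z$ *far* if $\sigma(z)>n-j_*$. For far $z$ we have $P(y)\gtrsim n^2$, and therefore

$$\langle\mathbb 1_{\mathrm{far}}(f+f_w)|\tau|\rangle\lesssim\sqrt F/n\lesssim w\sqrt F.\tag{21}$$

Next define

$$\Lambda(z)=-\operatorname{sgn}(j)\min(|j|,\,2n-|j|)\qquad\text{for }z\in jr+\mathbb Z+[0,w),\ |j|\le2n,$$

and $\Lambda=0$ elsewhere. In (16) take $\alpha_\pm=\Lambda(z)^\pm$, $\beta_\pm=\Lambda(y)^\pm$ and $\theta_\pm=\Lambda(x)^\pm$, the positive and negative parts. This is allowed because $\Lambda(0)=0$ and $\Lambda(r)=-1$. We distinguish three kinds of terms.

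1. *Boundary terms.* For $z\in\partial$ we have $\Lambda(y)=\Lambda(x)$. By (18), $\mathcal E$ equals $\theta_-f\chi(t)$ or $\theta_+f_w\chi(-t)$, and so is nonnegative, unless $y\notin\mathcal Y$. In the exceptional case $x=0$, $z\in(0,w)$, we get $\mathcal E=0$. In the exceptional case $x=r$, $z\in(1,1+w)$, we get $\mathcal E=f_w$. The total is at least $\mu(r)F$.

2. *Terms with $z\in\mathcal Z$ not far.* Put $a=\Lambda(z)$ and $b=\Lambda(y)$, so that $\Lambda(x)=b-a$. If $b\ge a$, then (17) rearranges to
$$\mathcal E=a^+f\chi(\tau)+b^-f_w\chi(-\tau)+(a^--b^-)f_w\chi(-s)+(b^+-a^+)f_w\chi(-t).$$
If $b\le a$, it rearranges to
$$\mathcal E=b^+f\chi(\tau)+a^-f_w\chi(-\tau)+(a^+-b^+)f\chi(s)+(b^--a^-)f\chi(t).$$
In both cases $\mathcal E\ge0$.

3. *Far terms.* Since $|\Lambda(y)-\Lambda(z)|\le j_*$ and $|\Lambda(x)|\le j_*$, (17) gives $\mathcal E\ge-2j_*(f+f_w)|\tau|$.

Combining these with (16) and (21), we obtain $F\lesssim w\sqrt F$. Thus $F\lesssim w^2$ along a sequence $w\to0$.

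By (19), $\omega\lesssim w^2$ along this sequence. Hence $\sqrt f$, extended by zero, belongs to the Sobolev space $H^1(\mathbb R)$. It is then continuous and vanishes at $0$, so

$$f(z)\le z\int_0^z\big|(\sqrt f)'\big|^2=o(z).$$

This gives $F=o(w^2)$, and (19) gives $\omega=o(w^2)$. Therefore $(\sqrt f)'=0$ and $f=0$, a contradiction. ∎

## Appendix C: Proof of the expansion (14)

**Step A: Kepler's equation.** Let $E=E(\phi)$ solve $E-\sin E=\phi$, and put $\beta=\sin E$. Bessel's solution of this equation is

$$\beta=\sum_{j\ge1}\frac2jJ_j(j)\sin j\phi,$$

with $0<J_j(j)=O(j^{-1/3})$ [19, §§8.2, 17.2]. So $\beta$ lies in the Banach algebra of absolutely convergent Fourier series, and so does $e^{iE}=e^{i\phi}e^{i\beta}$. The function

$$\Phi(v,\phi)\coloneqq e^{-iv\beta}\big(1-v+ve^{iE}\big)=\sum_{j\in\mathbb Z}m_j(v)e^{ij\phi}$$

is entire in $v$ with values in this algebra. Hence $\sum_j\sup_{0\le v\le2}|m_j^{(l)}(v)|<\infty$ for every $l$.

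The $m_j$ are real for real $v$ and sum to one. Moreover $m_j(0)=\delta_{j0}$, $m_j(1)=\delta_{j1}$ and $m_j(1-v)=m_{1-j}(v)$.

Substitute $\phi=E-\sin E$ in the Fourier integral. Bessel's integral and the recurrence $J_{j-1}(\xi)+J_{j+1}(\xi)=2jJ_j(\xi)/\xi$ give, for $0<v<1$,

$$m_j(v)=\frac{v(1-v)}{j-v}\big(J_{j-1}(j-v)-J_j(j-v)\big).$$

For $j\ge1$ and $0<\xi<j$, both $J_j(\xi)$ and $J_j'(\xi)$ are positive [19, §15.3]. Hence $J_{j-1}-J_j=J_j'+(j/\xi-1)J_j>0$ there. By symmetry, all $m_j(v)$ are nonnegative on $[0,1]$.

**Step B: two periodic functions.** With $b(z)=\{z\}-\frac12$, define

$$G(z)=\sum_{j\ge1}\frac{J_j(j)}j\big(b(z+jr)-b(z-jr)\big),$$

$$T(v,y)=\sum_{j\in\mathbb Z}\big(m_j(v)G(y-jr)-m_j'(v)\,b(y-jr)\big).$$

Both are 1-periodic with mean zero. They are bounded uniformly in $r$, as are the $v$-derivatives of $T$ for $0\le v\le2$.

Take Fourier coefficients against $e^{2\pi ikz}$, and evaluate $\beta$, $E$ and $\Phi$ at $\phi=2\pi kr$. For $k\ne0$,

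$$\hat b=\frac1{2\pi ik},\qquad\hat G=-\frac\beta{2\pi k},\qquad\hat T=-\frac{\partial_v\Phi+i\beta\Phi}{2\pi ik}=-\frac{e^{-iv\beta}(e^{iE}-1)}{2\pi ik}.$$

It follows that $\int_0^1\overline\Phi\,\hat T\,dv=\hat G$ and $\overline{\hat b}\,\partial_v\hat T+\overline{\hat G}\,\hat T=0$. In real space these identities read

$$\int_0^1\sum_jm_j(v)\,T(v,z+jr)\,dv=G(z)\quad\text{for a.e. }z,\tag{22}$$

$$\int_0^1\big(b(z)\,\partial_vT(v,x+z)+G(z)\,T(v,x+z)\big)\,dz=0\quad\text{for all }x.\tag{23}$$

Parseval's identity gives

$$\frac12\Big(\int_0^1\|T(v,\cdot)\|_2^2\,dv-\|G\|_2^2\Big)=\sum_{k\ge1}\frac{(1-\cos E(2\pi kr))^2}{4\pi^2k^2}=K(r).\tag{24}$$

For the last equality we used

$$(1-\cos E)^2=2\int_0^\phi\beta=\sum_{j\ge1}\frac{4J_j(j)}{j^2}(1-\cos j\phi)$$

and $\sum_{k\ge1}k^{-2}(1-\cos2\pi kx)=\pi^2\{x\}(1-\{x\})$.

**Step C: an approximate saddle point.** For large $r$, the function $f_*=1+G/r$ is a density on $(0,1)$. Let $\mu_1$ place weight $m_j(x/r)$ at $x=i+jr$ for each pair of integers $(i,j)$ with $x\in[0,r]$. Weights at coinciding points are added. Let $\mu_*$ be the normalization of

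$$(1-1/r)\,\mu_1+r^{-1}\mathrm{Leb}|_{[0,r]}.$$

For a.e. $y\in(1,r)$, each $j$ contributes exactly one atom to $\mu_1*f_*(y)$, namely $y-\{y-jr\}$. Taylor expansion of $m_j$ and $\sum_jm_j'=0$ give

$$\mu_1*f_*(y)=1+T(y/r,y)/r+O(r^{-2}).$$

On $(0,1)$ and $(r,r+1)$ the endpoint atom has weight one, and the other contributing atoms have total weight $O(1/r)$. Since $T$ has mean zero in $y$, the normalizing constant is $r+1+O(1/r)$. Hence

$$(r+1)g_*(y)=\begin{cases}1+T(y/r,y)/r+O(r^{-2}),&1<y<r,\\1+O(1/r),&y\in(0,1)\cup(r,r+1).\end{cases}\tag{25}$$

Expanding both entropies to second order and using (24), we find

$$I_*\coloneqq I(\mu_*,f_*)=\log(1+r)-K(r)/r^2+O(r^{-3}).$$

*Lower bound.* Insert (25) into $\Psi_*$. The two end intervals have $\mu_*$-mass $O(1/r)$, and for each $j$ the sum over $i$ is a Riemann sum in $v=x/r$. By (22) the terms of order $1/r$ cancel. Thus $\Psi_*=\log(1+r)+O(r^{-2})$ a.e.

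Because of the Lebesgue component of $\mu_*$, the channel $z\mapsto z+X$ has the following property. With probability at least $1/(4r)$, its output is uniform on $(1,r)$ regardless of $z$. Convexity and data processing then give

$$D(\mu_**f\,\|\,g_*)\le\Big(1-\frac1{4r}\Big)D(f\|f_*).$$

By (15) and Pinsker's inequality, every $f\in\mathcal N$ satisfies

$$I(\mu_*,f)\ge I_*-O(r^{-2})\|f-f_*\|_1+\frac1{8r}\|f-f_*\|_1^2\ge I_*-O(r^{-3}).$$

*Upper bound.* Let $\bar g$ be the density on $(0,1+r)$ proportional to $\exp(T(y/r,y)/r)$. Expand $T((x+z)/r,x+z)$ in its first argument around $x/r$. The zero means and (23) show that $\int f_*(z)\log\bar g(x+z)\,dz$ is independent of $x\in[0,r]$ up to $O(r^{-3})$. So every input $\mu$ satisfies

$$I(\mu,f_*)\le\int D\big(f_*(\cdot-x)\,\|\,\bar g\big)\,d\mu(x)=I_*+D(g_*\|\bar g)+O(r^{-3}).$$

By (25), $g_*/\bar g-1$ is $O(r^{-2})$ on $(1,r)$ and $O(1/r)$ on the two end intervals, which have mass $O(1/r)$. Bounding the divergence by the $\chi^2$-divergence gives $D(g_*\|\bar g)=O(r^{-3})$.

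Together, the two bounds give $C=I_*+O(r^{-3})$. ∎
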